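\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Rem}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{A Short Proof of the Controllability and Observability Theorem
for Fuzzy Discrete Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fuzzy discrete event system assigns a membership grade to each string
of events, and a fuzzy supervisor lowers these grades by enabling events
only in part. For systems modelled by maxmin automata, Cao and Ying
proved that a nonempty fuzzy sublanguage of the plant can be achieved
under partial observation exactly when it is controllable and
observable. This paper gives a simpler proof of their theorem. For each
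observation and each event, either the event can be fully enabled, or a
single string forces its enabled degree; in the latter case,
observability says directly that this degree suits every string with the
same observation. No supremum is formed and no comparison lemma is
needed. The proof yields the greatest supervisor achieving the
specification, and it is valid for grades in any bounded totally ordered
set. Their decentralized theorem is also proved, by one chain of
inequalities. An example compares the two centralized constructions.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{discrete} event system (DES) is described by the
strings of events that it can execute. In the control theory of Ramadge
and Wonham \cite{RW87}, a supervisor restricts this behavior by
disabling events. If the supervisor sees only some of the events, the
achievable behaviors are characterized by controllability and
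observability \cite{LW88,CDFV88}. If several local supervisors act
jointly, co-observability takes the place of observability \cite{RW92}.

To accommodate vague states and transitions, Lin and Ying \cite{LY02}
proposed fuzzy DES. Their supervisory control under full observation was
developed by Cao and Ying \cite{CY05} and by Qiu \cite{Q05}. In
\cite{CY06}, Cao and Ying turned to partial observation. Their main
result \cite[Theorem~1]{CY06} is the fuzzy controllability and
observability theorem, and \cite[Theorem~2]{CY06} is its decentralized
counterpart.

The content of the first theorem is a passage from pairs to classes.
Observability supplies a common enabled degree for any \emph{two} strings
that look alike, whereas a supervisor needs one degree for \emph{all}
strings that look alike, possibly infinitely many. The proof in
\cite{CY06} takes the supremum of the specified grades over the class.
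It then shows by contradiction that this supremum is not too large,
treating zero and positive grades separately. A shorter route is
available through \cite[Proposition~1]{CY06}, which uses the same
supremum together with a two-part lemma comparing grades. Later, Qiu and
Liu \cite{QL09} proved a related theorem for a model in which events are
observable to a degree. They define observability by an inequality
between grades, which would have to be derived first in order to treat
the definition of \cite{CY06} in their way.

Our aim is to show that the supremum, the comparison lemma, and the
inequality can all be dispensed with. We know of no earlier proof of the
theorem that does so. The paper offers the following.

1) In Section III we obtain \cite[Theorem~1]{CY06}, with its original
definitions and hypotheses, from the fact that the minimum of two numbers
is one of them. Each enabled degree is either $1$ or is read off from a
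single string. The resulting supervisor differs in general from that of
\cite{CY06}: it is the greatest one achieving the specification, and its
construction does not use the completeness of $[0,1]$.

2) In Section IV we obtain \cite[Theorem~2]{CY06} for any finite number
of local supervisors. Here the gain is more modest. The supervisors and
the basic estimate are those of \cite{CY06}, and one chain of
inequalities replaces the case analysis.

The ingredients have precedents. Cao and Ying already observe, in the
proofs of their Lemma~1 and Theorem~1, that a strict loss of grade forces
the enabled degree. In proving that normality implies observability, they
also choose between this degree and $1$ for a pair of strings. What we
add is that this observation alone builds and verifies the whole
supervisor. For crisp languages our choice becomes the antipermissive
rule of Yoo and Lafortune \cite{YL02}, which enables an event unless some
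string with the same observation requires it to be disabled; see
\cite{LWCY26} for a recent use of such a rule. Solving maxmin equations
through their greatest solution goes back to Sanchez \cite{S76}. The
splitting of a crisp control problem into one problem for each event is
made explicit by Ritsuka and Rudie \cite{RR22}.

Section II fixes the notation, Section V gives an example, and Section VI
concludes. The Appendix contains the complete proofs, which rely on no
cited result.

\section{Preliminaries}
The first subsection concerns events and their observation. The second
recalls the fuzzy model of \cite{CY05,CY06}.

\subsection{Events and Partial Observation}
Let $E$ be a finite set of events and $E^*$ the set of finite strings
over $E$, with empty string $\epsilon$. We are given a set
$E_c\subseteq E$ of controllable events and a set $E_o\subseteq E$ of
observable events, with no relation assumed between them. Put
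$E_{uc}=E\setminus E_c$. The natural projection $P:E^*\to E_o^*$ deletes
from a string all events outside $E_o$.

\subsection{Fuzzy DES and Controllability}
We write $\F(X)$ for the set of maps $X\to[0,1]$, and $\wedge$, $\vee$
for infimum and supremum. Inclusion in $\F(X)$ is the pointwise order,
and $\supp(\K)$ is the set on which $\K$ is positive. A \emph{nonempty
fuzzy language} is a map $\K\in\F(E^*)$ such that
\[
\K(\epsilon)=1,\qquad \K(sa)\le\K(s)\quad(s\in E^*,\ a\in E).
\]
The plant is a maxmin fuzzy automaton $G$, with finitely or infinitely
many states. It enters only through the nonempty fuzzy language
$\LL=\LL(G)$ that it generates, so the reader may take $\LL$ to be any
nonempty fuzzy language.

Throughout, the specification $\K\subseteq\LL$ is a nonempty fuzzy
language. Thus
\begin{equation}
\K(sa)\le\K(s)\wedge\LL(sa)\quad(s\in E^*,\ a\in E),\label{Ebasic}
\end{equation}
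and both sides vanish when $s\notin\supp(\K)$.

\begin{Def}
The specification $\K$ is \emph{controllable} \cite{CY05} if equality
holds in (\ref{Ebasic}) whenever $a\in E_{uc}$.
\end{Def}

Suppose that each event $a$ is enabled with degree $c(s,a)\in[0,1]$ after
the string $s\in\supp(\LL)$. The closed-loop language $\LL^c$ is then
given by $\LL^c(\epsilon)=1$ and
\begin{equation}
\LL^c(sa)=\LL^c(s)\wedge\LL(sa)\wedge c(s,a),\label{Eloop}
\end{equation}
where the right side is read as $0$ if $s\notin\supp(\LL)$.

\section{Observability}
Under partial observation, the enabled degrees may depend on a string
only through its projection. A \emph{partially observable fuzzy
supervisor} is a map $S:P[\supp(\LL)]\to\F(E)$ with $S(w)(a)=1$ for all
$w$ and all $a\in E_{uc}$. Its closed-loop language $\LL^S$ is $\LL^c$
for $c(s,a)=S[P(s)](a)$. We say that $S$ \emph{achieves} $\K$ if
$\LL^S=\K$.

For $s\in\supp(\K)$ and $a\in E$, let $e(s,a)$ denote the following
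equation in the unknown $x\in[0,1]$:
\[
e(s,a):\qquad \K(sa)=\K(s)\wedge\LL(sa)\wedge x.
\]
In this notation, the observability of \cite[Definition~6]{CY06} reads as
follows.

\begin{Def}\label{Dobs}
The specification $\K$ is \emph{observable} if $e(s,a)$ and $e(t,a)$ have
a common solution whenever $s,t\in\supp(\K)$, $P(s)=P(t)$, $a\in E_c$,
and $\K(sa)>0$.
\end{Def}

We can now state the theorem of Cao and Ying.

\begin{Thm}\label{TCO}
A nonempty fuzzy language $\K\subseteq\LL$ is achieved by some partially
observable fuzzy supervisor if and only if it is controllable and
observable.
\end{Thm}
\begin{IEEEproof}Given in the Appendix.\end{IEEEproof}

The supervisor in the proof obeys a simple rule. Given an observation $w$
and an event $a$, look for a string $t\in\supp(\K)$ with $P(t)=w$ and
$\K(ta)\ne\K(t)\wedge\LL(ta)$, and set
\begin{equation}
S(w)(a)=\begin{cases}
\K(ta),&\text{if there is such a string $t$,}\\
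1,&\text{if there is none.}
\end{cases}\label{Erule}
\end{equation}
For controllable and observable $\K$, the choice of $t$ does not matter.
The same proof gives two further facts.

\begin{Coro}\label{Cgreat}
Let $\K\subseteq\LL$ be a nonempty fuzzy language.

1) If $\K$ is controllable and observable, then (\ref{Erule}) is the
pointwise greatest partially observable fuzzy supervisor achieving $\K$.

2) Theorem \ref{TCO} remains true if the languages, the supervisors, and
the unknown $x$ take their values in any totally ordered set with least
element $0$ and greatest element $1\ne0$.
\end{Coro}
\begin{IEEEproof}Given in the Appendix.\end{IEEEproof}

\section{Decentralized Control}
Now let $n\ge1$ supervisors act together. The $i$th one controls a set
$E_{ic}$ and observes a set $E_{io}$, with natural projection $P_i$,
where $\bigcup_iE_{ic}=E_c$ and $\bigcup_iE_{io}=E_o$. A \emph{local
fuzzy supervisor} is a map $S_i:P_i[\supp(\LL)]\to\F(E)$ with
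$S_i(w)(a)=1$ for $a\notin E_{ic}$. The supervisors $S_1,\dots,S_n$
\emph{jointly achieve} $\K$ if $\LL^c=\K$ for
$c(s,a)=\bigwedge_iS_i[P_i(s)](a)$.

Following \cite{CY06}, consider the local fuzzy supervisors
\begin{equation}
T_i(w)(a)=\begin{cases}
\bigvee_{P_i(t)=w}\K(ta),&\text{if $a\in E_{ic}$,}\\
1,&\text{otherwise,}
\end{cases}\label{Esup}
\end{equation}
and put $\tau(s,a)=\bigwedge_iT_i[P_i(s)](a)$.

\begin{Def}
The specification $\K$ is \emph{co-observable} if
$\K(sa)=\K(s)\wedge\LL(sa)\wedge\tau(s,a)$ for all $s\in\supp(\K)$ and
$a\in E_c$.
\end{Def}

For $n=2$, writing out $\tau$ for $a$ in $E_{1c}\cap E_{2c}$, in
$E_{1c}\setminus E_{2c}$, and in $E_{2c}\setminus E_{1c}$ gives exactly
the three clauses of \cite[Definition~7]{CY06}. The next theorem is
proved there for $n=2$, with a remark that it extends to more
supervisors.

\begin{Thm}\label{Tdc}
A nonempty fuzzy language $\K\subseteq\LL$ is jointly achieved by some
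local fuzzy supervisors $S_1,\dots,S_n$ if and only if it is controllable
and co-observable.
\end{Thm}
\begin{IEEEproof}Given in the Appendix.\end{IEEEproof}

\begin{Rem}
Suprema remain in this section because they are part of the definition of
co-observability. Moreover, a greatest solution need not exist. Let
$E=\{a\}$, let $\LL$ be $1$ on $\{\epsilon,a\}$ and $0$ elsewhere, and
let $\supp(\K)=\{\epsilon\}$. If two supervisors both control $a$, then
either of them may fully enable it at the start, but not both.
\end{Rem}

\section{An Illustrative Example}
We compare the rule (\ref{Erule}) with the centralized supervisor of
\cite{CY06}, which is (\ref{Esup}) for $n=1$. Let $E=\{u,a,b\}$ and
$E_c=E_o=\{a,b\}$. Choose rational numbers $r_0=0.4$, $r_1=0.6$,
$r_2,\dots$ increasing to $1/\sqrt2$. For $k\ge0$, put
\begin{align*}
\LL(u^k)&=1,&\LL(u^ka)&=r_k,&\LL(u^kb)&=r_k,\\
\K(u^k)&=1,&\K(u^ka)&=r_k\wedge0.5,&\K(u^kb)&=r_k,
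\end{align*}
and give all other strings grade $0$. The infinitely many strings $u^k$
all produce the observation $\epsilon$.

The only equations not solved by $1$ are $e(u^k,a)$ with $k\ge1$. The
single equation $e(u,a)$, namely $0.5=0.6\wedge x$, forces $x=0.5$. So
(\ref{Erule}) sets $S(\epsilon)(a)=0.5$ and leaves every other degree at
$1$. By (\ref{Eloop}), this supervisor achieves $\K$.

In contrast, (\ref{Esup}) enables $b$ after $\epsilon$ with degree
$\bigvee_kr_k=1/\sqrt2$. If only rational grades are admitted, that
supervisor does not exist, while (\ref{Erule}) is unaffected.

\section{Conclusion}
We have proved the fuzzy controllability and observability theorem by
observing that an enabled degree which cannot be $1$ is forced by a single
string. We have also reduced the decentralized theorem to one chain of
inequalities. The first argument depends on the grades being totally
ordered, and we have not considered partially ordered grades or events
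that are observable only to a degree.

\appendix[Proofs]
We begin by restating the definition of the closed loop.

\begin{Lem}\label{Lloop}
We have $\LL^c=\K$ if and only if $c(s,a)$ solves $e(s,a)$ for all
$s\in\supp(\K)$ and $a\in E$.
\end{Lem}
\begin{IEEEproof}
The recursion (\ref{Eloop}) determines a function from its value at
$\epsilon$, and $\K(\epsilon)=1$. So $\LL^c=\K$ if and only if $\K$
satisfies this recursion. For $s\in\supp(\K)$ that is the stated
condition, and for other $s$ it reads $0=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{TCO}]
Let $s$ and $t$ range over $\supp(\K)$. Controllability and observability
say, respectively:
\begin{itemize}
\item[(C)] $1$ solves $e(s,a)$ whenever $a\in E_{uc}$;
\item[(O)] $e(s,a)$ and $e(t,a)$ have a common solution whenever
$a\in E_c$ and $P(s)=P(t)$.
\end{itemize}
The proviso $\K(sa)>0$ of Definition \ref{Dobs} may be omitted from (O),
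because $s$ and $t$ can be interchanged, and $0$ is a common solution when
$\K(sa)=\K(ta)=0$.

If $S$ achieves $\K$, then by Lemma \ref{Lloop} the number $S[P(s)](a)$
is the solution required in both (C) and (O).

Conversely, assume (C) and (O), and fix $w\in P[\supp(\LL)]$ and
$a\in E$. By Lemma \ref{Lloop}, we need a number $S(w)(a)$, equal to $1$
if $a\in E_{uc}$, that solves all the equations $e(s,a)$ with $P(s)=w$.
If $1$ solves them all, take $1$; by (C), this covers $a\in E_{uc}$.
Otherwise $\K(ta)\ne\K(t)\wedge\LL(ta)$ for some $t$ with $P(t)=w$. Since
the minimum of two numbers is one of them, $e(t,a)$ has no solution other
than $\K(ta)$. By (O), each of the equations shares a solution with
$e(t,a)$. Hence $\K(ta)$ solves them all, and we take
$S(w)(a)=\K(ta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Cgreat}]
1) Let $S'$ achieve $\K$. In the first case of (\ref{Erule}), $S'(w)(a)$
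solves $e(t,a)$ by Lemma \ref{Lloop}, so it equals $\K(ta)=S(w)(a)$. In
the second case, $S'(w)(a)\le1=S(w)(a)$.

2) The proofs of Lemma \ref{Lloop} and Theorem \ref{TCO} use only that the
grades are totally ordered with bounds $0$ and $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Tdc}]
Since $\tau(s,a)=1$ for $a\in E_{uc}$, controllability and
co-observability together say that $\tau(s,a)$ solves $e(s,a)$ for all
$s\in\supp(\K)$ and $a\in E$. If this holds, then $T_1,\dots,T_n$ jointly
achieve $\K$ by Lemma \ref{Lloop}.

Conversely, let $S_1,\dots,S_n$ jointly achieve $\K$. By (\ref{Eloop}),
every positive grade $\K(ta)$ is at most $S_i[P_i(t)](a)$, so $T_i\le S_i$
pointwise. Let $s\in\supp(\K)$ and $a\in E$. Taking $t=s$ in
(\ref{Esup}) gives $\K(sa)\le\tau(s,a)$. With (\ref{Ebasic}), we get
\begin{align*}
\K(sa)&\le\K(s)\wedge\LL(sa)\wedge\tau(s,a)\\
&\le\K(s)\wedge\LL(sa)\wedge\textstyle\bigwedge_iS_i[P_i(s)](a)=\K(sa).
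\end{align*}
Thus $\tau(s,a)$ solves $e(s,a)$, as required.
\end{IEEEproof}

\end{document}
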